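# A Short Proof for Two-stage Robust Steiner Tree with Exponential Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage robust $k$-Steiner tree problem, some edges of an undirected graph are bought in Stage 1. An adversary then names at most $k$ terminals, and these must be connected in Stage 2, when all prices are higher by a uniform factor $\lambda\ge 1$. Khandekar, Kortsarz, Mirrokni and Salavatipour gave the first constant-factor approximation for this problem, with a stated ratio of 5.34.

We give a short, elementary proof of their theorem, with ratio 5. The algorithm picks a prescribed number of terminals in farthest-first order and buys a minimum spanning tree on them. It does not guess the optimum, and its analysis uses no linear program. If the spanning tree is replaced by a 1.39-approximate Steiner tree, the same proof gives ratio 4.09.

## 1 Introduction

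A network often has to be planned before it is known whom it will serve. Building early may waste edges, while building late is more expensive. *Demand-robust optimization*, introduced by Dhamdhere et al. [2], models this choice in two stages. A partial solution is bought first and is completed at inflated prices once a scenario is revealed. The solution is judged by its total cost in the worst scenario.

**Exponentially many scenarios.** Feige et al. [3] proposed to let every set of $k$ demands be a scenario, so that the scenarios cannot be listed in polynomial time. For Steiner tree the demands are terminals, and the revealed terminals must be connected to each other. This is the *robust $k$-Steiner tree* problem. Both $k$ and the inflation factor $\lambda$ are part of the input.

### 1.1 Previous work

Khandekar et al. [8, Theorem 1.1] state a 5.34-approximation for robust $k$-Steiner tree with uniform inflation.¹ Their algorithm guesses the optimal second-stage cost, uses it to cluster the terminals, and connects the cluster centers. The analysis contracts the optimal first-stage edges, clusters a second time in the contracted graph, and applies a charging argument to disjoint balls. The final ratio uses the Steiner tree algorithm of Byrka et al. [1] and a separate strategy for small $\lambda$.

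Gupta, Nagarajan and Ravi [5] place this algorithm in a general framework based on a guessed threshold, and theirs is the simplest proof we know of. They formulate the problem with a root and give a brief argument for ratio 8. A finer analysis, which uses a fractional Steiner tree on the centers and tunes the threshold to $\lambda$, gives ratio 4.5. Another proof of a constant ratio follows from the multistage analysis of Gupta, Nagarajan and Vazirani [6].

The closest work in method is that of Polishchuk and Sysikaski [10] on robust shortest path, where a single revealed terminal must be connected to a fixed root. They avoid guessing by connecting about $\lambda$ terminals chosen in the farthest-first order of Gonzalez [4]. This gives ratio $\gamma+2$ from any $\gamma$-approximation for Steiner tree. Preparing for about $\lambda$ scenarios at once is also the idea behind boosted sampling in stochastic optimization [7].

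¹ The closing calculation in [8] appears to give a slightly larger constant than stated. Inequality (3) there yields the ratio $\max\{\gamma r/(r-4),\ r+\gamma/\lambda\}$, which exceeds $4+\gamma$ for every $r>4$, and $\gamma=1.39$ is used. The theorem as stated is true, and is implied by Theorem 1.1 below.

### 1.2 Our results

All graphs are undirected with nonnegative edge costs. We prove the Steiner tree theorem of [8] in the same model and with a smaller constant. We do not revisit the other problems studied there.

**Theorem 1.1** *Two-stage robust $k$-Steiner tree, with a uniform inflation factor $\lambda\ge1$ and with every set of at most $k$ terminals as a scenario, admits a polynomial-time 5-approximation algorithm.*

The only fact about Steiner trees that we need is that a minimum spanning tree is a 2-approximation. A better subroutine improves the ratio with no change in the proof.

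**Theorem 1.2** *Any polynomial-time $\gamma$-approximation algorithm for Steiner tree yields a polynomial-time algorithm for the problem of Theorem 1.1 with ratio $\max\{\gamma+\frac83,\ \frac32\gamma+2\}$.*

Theorem 1.1 is the case $\gamma=2$. The polynomial-time 1.39-approximation of [1] gives ratio 4.09, and the 1.288-approximation in the recent preprint [9] gives 3.96.

Our algorithm extends that of [10] to general $k$ and keeps the second stage of [8]. We bound the first stage by taking a union of scenarios, as in [5, 7, 10]. The main new step is the bound on the second stage, Lemma 2.2. We draw disjoint balls around the centers, as in [8], and let the adversary request *the $k$ centers whose balls contain the least of the optimal first-stage solution*. Together with fixing the number of centers in advance, this removes the guessing, the contraction, the second clustering, the fractional relaxation and the case analysis on $\lambda$.

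**Organization.** Section 2.1 describes the algorithm, and Section 2.2 proves both theorems.

## 2 A 5-approximation for the robust $k$-Steiner tree problem

An instance consists of a graph $G=(V,E)$ with edge costs $c_e\ge0$, a set $T\subseteq V$ of terminals, an integer $k$, and an inflation factor $\lambda\ge1$. A *scenario* is a set $T'\subseteq T$ with $|T'|\le k$. A solution specifies $E_1\subseteq E$ and, for each scenario $T'$, a set $E_2(T')\subseteq E$ such that $E_1\cup E_2(T')$ connects all terminals of $T'$. Writing $c(F)=\sum_{e\in F}c_e$, its cost is

$$c(E_1)+\lambda\cdot\max_{T'}\,c(E_2(T')).$$

If $k\le1$ or $|T|\le1$, nothing needs to be bought, so assume $k\ge2$ and $|T|\ge2$. We may also assume that $T$ lies in one component of $G$, since otherwise no solution exists. Let $d$ denote shortest-path distance, and let $d(t,S)=\min_{s\in S}d(t,s)$.

### 2.1 The algorithm

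Set

$$q=\lfloor 3\lambda/2\rfloor\ge 1\qquad\text{and}\qquad p=1+q(k-1).$$

**First stage.** Start with $\mathcal C=\{s_1\}$ for an arbitrary terminal $s_1$. While $|\mathcal C|<p$ and $\mathcal C\ne T$, add to $\mathcal C$ a terminal $t\in T\setminus\mathcal C$ that maximizes $d(t,\mathcal C)$. Call the chosen terminals $s_1,s_2,\dots$ *centers*. Buy a $\gamma$-approximate Steiner tree on $\mathcal C$.

For $\gamma=2$, take a minimum spanning tree on $\mathcal C$ under $d$ and buy the corresponding shortest paths. This costs at most twice as much as any tree $Q$ containing $\mathcal C$, because a walk around $Q$ visits all centers and has length $2c(Q)$.

**Second stage.** For each revealed terminal, buy the missing edges of a shortest path to a nearest center.

The centers are connected in Stage 1, so the solution is feasible. The loop runs fewer than $|T|$ times, so the running time is polynomial. In every scenario, Stage 2 costs at most $\lambda k\delta$, where

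$$\delta=\max_{t\in T}d(t,\mathcal C).$$

### 2.2 The analysis

Fix an optimal solution $E_1^*,E_2^*(\cdot)$. Let $\mathrm{OPT}_1=c(E_1^*)$ and $\mathrm{OPT}_2=\max_{T'}c(E_2^*(T'))$, so that $\mathrm{OPT}=\mathrm{OPT}_1+\lambda\,\mathrm{OPT}_2$. We prove one lemma for each stage.

**Lemma 2.1** *The centers can be connected at cost at most $\mathrm{OPT}_1+q\cdot\mathrm{OPT}_2$.*

**Proof:** Split the centers other than $s_1$ into at most $q$ groups of size at most $k-1$, and add $s_1$ to each group. Each group is now a scenario. The set $E_1^*$, together with the optimal second-stage edges of these scenarios, connects every center to $s_1$. □

**Lemma 2.2** $\displaystyle \frac{k\delta}{2}\le\frac kp\cdot\mathrm{OPT}_1+\mathrm{OPT}_2.$

**Proof:** We may assume $\delta>0$. Then $\mathcal C\neq T$, so there are exactly $p\ge k$ centers. A terminal at distance $\delta$ from the final set $\mathcal C$ was a candidate in every round. Hence each center was chosen at distance at least $\delta$ from all earlier ones.

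Regard each edge $e$ as a segment of length $c_e$, and let $B_i$ be the set of points at distance less than $\delta/2$ from $s_i$. By the triangle inequality, the balls $B_1,\dots,B_p$ are disjoint. Choose the $k$ balls that contain the smallest lengths of $E_1^*$, and let $T'$ be the scenario formed by their centers. By averaging, these balls contain at most $\frac kp\,\mathrm{OPT}_1$ of the length of $E_1^*$. They also contain at most $\mathrm{OPT}_2$ of the length of $E_2^*(T')$.

Since $k\ge2$, the set $E_1^*\cup E_2^*(T')$ contains a path from each $s_i\in T'$ to another center. That path has length at least $\delta/2$ inside $B_i$. The $k$ chosen balls therefore contain a total length of at least $k\delta/2$ from $E_1^*\cup E_2^*(T')$, and the lemma follows. □

**Proof of Theorems 1.1 and 1.2:** Using $k-1\ge k/2$ and $q+1>3\lambda/2$, we have

$$p=k+(q-1)(k-1)\ \ge\ \frac{(q+1)k}{2}\ \ge\ \frac{3\lambda k}{4}.$$

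By the two lemmas, the cost of the algorithm is at most

$$
\begin{aligned}
\gamma\,(\mathrm{OPT}_1+q\,\mathrm{OPT}_2)+\lambda k\delta
&\le\Big(\gamma+\frac{2\lambda k}{p}\Big)\mathrm{OPT}_1+\Big(\frac{\gamma q}{\lambda}+2\Big)\lambda\,\mathrm{OPT}_2\\
&\le\Big(\gamma+\frac83\Big)\mathrm{OPT}_1+\Big(\frac{3\gamma}{2}+2\Big)\lambda\,\mathrm{OPT}_2 .
\end{aligned}
$$

This proves Theorem 1.2. For $\gamma=2$ the two coefficients are $14/3$ and $5$, which proves Theorem 1.1. □

**Remark.** For $k\ge2$, the same ratios hold in the rooted formulation of [5], where the revealed terminals must be connected to a given root. Add the root to $T$ and take it as $s_1$, which makes the algorithm's solution feasible. Both lemmas use only that any set of at most $k$ centers can be connected by $E_1^*$ and further edges of cost at most $\mathrm{OPT}_2$, and this remains true. The rooted case $k=1$ is the problem studied in [10].
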